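\documentclass{article}

\usepackage{amsmath,amsfonts}
\usepackage{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\F}{{\cal F}}
\newcommand{\E}{{\cal E}}
\newcommand{\Q}{{\cal Q}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{prop}{Proposition}

\begin{document}

\title{The empirical process of the consecutive waves of a Gaussian sea}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The consecutive waves of a stationary Gaussian process, registered to a
common interval, are considered as a sample of dependent functional data.
For spectral densities $s$ with finitely many peaks and a regular tail,
Pollard's Central Limit Theorem is shown to hold for this sample if and only
if both $\omega^2s(\omega)\log\omega$ and $\omega^{-2}\log s(\omega)$ are
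integrable at infinity. The theorem therefore holds for the usual sea
spectra, whose waves are not strongly mixing, and fails for the covariance
$e^{-t^2}$. As an application, the limit law of two-sample quadratic forms
computed from consecutive waves is obtained.
\end{abstract}

\section{Introduction}\label{intro}

A record of sea surface elevation becomes a sample of curves when it is cut
at the downcrossings of the mean level and each piece, or wave, is rescaled
in time to the interval $[0,1]$. \citet{boq} compare two samples of this
kind by means of quadratic forms of their empirical processes. Their
chi-square limit rests on the theorem of \citet{poll}, according to which a
class of functionals with a finite uniform entropy integral is a Donsker
class. That theorem concerns independent observations, while the curves in
their wave samples are all the waves in one hour of a record. It is natural
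to ask for which Gaussian seas Pollard's theorem remains true of consecutive
waves.

Two lines of work are related to this question. The first is the theory of
empirical processes of mixing sequences. \citet{ay} treat VC-subgraph
classes, and \citet{dmr} classes with a bracketing condition, under absolute
regularity. \citet{dkmw} have recently obtained a bracketing theorem under
geometric strong mixing. These results do not apply to the standard
oceanographic spectra. Those spectra vanish so fast at the origin that the
past waves determine all the future ones (see Section \ref{sec5-1}).

The second line uses the Gaussian structure instead of mixing. \citet{cuz}
and \citet{kl1} prove Central Limit Theorems for crossings and other level
functionals. \citet{arc} considers functions of a stationary sequence of
finite-dimensional Gaussian vectors, including empirical processes under
bracketing conditions. A wave, however, is an infinite-dimensional object of
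random and unbounded length. The closest results for such non-local objects
seem to be those of \citet{bmm} and \citet{mca} on excursion sets of
Gaussian fields. The latter assumes $C^4$ paths and an integrable
covariance, and obtains a Central Limit Theorem for sums, over the excursion
components, of a bounded function of their topological type. Functionals of
the profile of each excursion are not covered, nor is uniformity over a
class.

In this work the question is answered for spectral densities $s$ that have
finitely many peaks and a log-convex, log-concave or vanishing tail.
Pollard's theorem holds for consecutive waves if and only if
\begin{equation}\tag{G}\label{G}
\int_1^\infty \omega^2\log\omega\; s(\omega)\dd\omega<\infty
\end{equation}
and
\begin{equation}\tag{K}\label{K}
\int_b^\infty \frac{\log s(\omega)}{\omega^2}\dd\omega>-\infty
\quad\mbox{for some } b>0 .
\end{equation}
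If either condition fails, there is a single set of wave shapes whose
empirical frequency does not converge at the square root rate. The precise
statement is Proposition \ref{main}.

Condition (\ref{G}) is the condition of \citet{gem} for the number of
crossings to have finite variance, and it prevents the sea from being too
rough. Condition (\ref{K}) prevents it from being too smooth. It is the high
frequency part of Krein's condition
$\int(1+\omega^2)^{-1}\log s(\omega)\dd\omega>-\infty$ for a process to be
non-deterministic \citep{dm}. Thus the two ways in which a sea can be
deterministic have opposite statistical consequences. Divergence of Krein's
integral at finite frequencies, even a gap in the spectrum, is harmless.
Divergence at infinity allows empirical frequencies to converge arbitrarily
slowly, however fast the covariance decays. The main step in the proof of
sufficiency is a weighted inequality of Bernstein type, which shows that
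sufficiently spaced segments of the record are jointly almost orthogonal.

Section \ref{sec2} defines the empirical process and lists the hypotheses.
The Central Limit Theorem is proved in Section \ref{sec3} and its converse
in Section \ref{sec4}. Section \ref{sec5} contains examples, a positive
result for Lipschitz functionals of very smooth seas, and the application to
the two-sample problem.

\section{The empirical process of the waves in a record}\label{sec2}

Let $X$ be a centered stationary Gaussian process with covariance
$r(t)=\int e^{it\omega}s(\omega)\dd\omega$, where $s$ is even. It is assumed
throughout that $0<\int\omega^2s(\omega)\dd\omega<\infty$, without which the
mean number of waves is not finite and positive. Then $X$ is ergodic, its
paths are locally absolutely continuous, and its zeros are isolated changes
of sign \citep{cl,aw}. Let $\cdots<\tau_0\leq0<\tau_1<\cdots$ be the
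downcrossings of zero, $\lambda$ their intensity and $N_L$ their number in
$(0,L]$. The periods and the registered waves are
\[
T_i=\tau_{i+1}-\tau_i\qquad\mbox{and}\qquad
W_i(u)=X(\tau_i+uT_i),\quad 0\leq u\leq 1 .
\]
The law $P$ of a typical wave is the probability measure on $C[0,1]$ defined
by $\esp\sum_{i=1}^{N_L}F(W_i)=\lambda L\,PF$. Write $P_L$ for the empirical
measure of $W_1,\dots,W_{N_L}$, with $P_L=P$ if $N_L=0$, and put
\[
\nu_L(F)=\sqrt{N_L}\,(P_LF-PF),\qquad
S_L(F)=\sum_{i=1}^{N_L}F(W_i)-\lambda L\,PF .
\]
These two processes are related by
\begin{equation}\label{rel}
\sqrt{N_L}\,\nu_L(F)=S_L(F)-PF\,S_L(1)=S_L(F-PF),
\end{equation}
and $N_L/L\to\lambda$ almost surely.

A countable class $\F$ of Borel functions on $C[0,1]$ will be called a
\emph{Pollard class} if it has an envelope $\bar F(w)=A(1+\|w\|_\infty)^p$,
with $A>0$ and $p\geq1$, for which
\begin{equation}\label{ent}
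J(\eta)=\int_0^\eta\sup_Q
\sqrt{1+\log N_2(\eps\|\bar F\|_{2,Q},\F,Q)}\dd\eps<\infty,
\qquad 0<\eta\leq1 .
\end{equation}
Here $N_2(\eps,\F,Q)$ is the $\eps$-covering number in $L^2(Q)$, and $Q$
runs over the finitely supported probability measures. Countability only
serves to avoid questions of measurability.

The following hypotheses on the form of the spectrum will be used.
\begin{itemize}
\item[(H1)] $s$ is continuous, and the line is a finite union of intervals
on each of which $s$ is monotone.
\item[(H2)] On some half-line $[b,\infty)$, either $s$ vanishes, or it is
positive and $\log s$ is convex or concave.
\end{itemize}
Under (H1), $s$ is eventually nonincreasing. Neither hypothesis restricts
the way in which $s$ vanishes at finite frequencies.

The number of zeros of $X$ in a bounded interval has finite variance if and
only if $\int_0^1t^{-1}(r''(t)-r''(0))\dd t<\infty$ \citep{cl,gem,kl2}.
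Since $\int_0^1t^{-1}(1-\cos\omega t)\dd t\sim\log\omega$, this is the same
as (\ref{G}).

The letters $C$ and $c$ denote positive constants that may change from line
to line. They may depend on the spectrum and on the functionals considered.

\section{A Central Limit Theorem for consecutive waves}\label{sec3}

For $\ell\geq1$, let $\E_\ell$ be the space of finite sums
$h(\omega)=\sum c_je^{it_j\omega}$ with complex coefficients and
$|t_j|\leq\ell$. Then $\int s|h|^2=\esp|\sum c_jX(t_j)|^2$. Total variation
on the line is denoted by $\TV$. A function $v$ will be called a
\emph{regular weight} if it is even, positive, continuous and integrable,
satisfies (\ref{K}) and, for some $b>0$, is constant on $[0,b]$ and
log-convex on $[b,\infty)$.

\begin{prop}\label{bern}
Assume (H1).

\noindent (i) If $s\leq Cv$ for a regular weight $v$, then for all
$\ell\geq1$, $h\in\E_\ell$ and integers $n\geq1$,
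\begin{equation}\label{b1}
\TV(s|h|^2)\leq Cn^6\int s|h|^2+2^{-n}e^{C\ell}\int v|h|^2 .
\end{equation}
(ii) If (H2) and (\ref{K}) hold, then for all $\ell\geq1$ and
$h\in\E_\ell$,
\begin{equation}\label{b2}
\TV(s|h|^2)\leq C\ell^6\int s|h|^2 .
\end{equation}
\end{prop}
\emph{Proof:} (i) We first bound $h$ off the real axis. Let
$\Omega(x)=\log v(b)-\log v(b+|x|)$. On $[0,\infty)$ this function is
concave and nondecreasing, hence subadditive, and
$\int_1^\infty x^{-2}\Omega(x)\dd x<\infty$. By log-convexity,
\begin{equation}\label{temp}
v(\omega)\leq e^{\Omega(x)}v(\omega-x)\quad\mbox{for all real }\omega,x .
\end{equation}
\citet{ing} showed that if $\theta(x)/x$ decreases to zero and
$\int_1^\infty x^{-2}\theta(x)\dd x<\infty$, there is an even probability
density $\rho$ on $[-1,1]$ with $|\hat\rho(x)|\leq Ce^{-\theta(|x|)}$. Take
$\theta(x)=\Omega(x)+2\log(1+x)$.

Fix $R>0$. For $|y|\leq R$, convolve $e^{-ty}1_{\{|t|\leq\ell+1\}}$ with
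$\rho$ and divide by $\int e^{uy}\rho(u)\dd u\geq1$. The result equals
$e^{-ty}$ on $[-\ell,\ell]$. Its inverse Fourier transform $\psi_y$
therefore satisfies
\[
h(\omega+iy)=\int h(\omega-x)\psi_y(x)\dd x,\qquad
|\psi_y(x)|\leq e^{C\ell}e^{-\Omega(x)}(1+|x|)^{-2}.
\]
Let $M_R(\omega)$ be the maximum of $|h|$ on the complex disc with center
$\omega$ and radius $R$. From subadditivity, (\ref{temp}) and the
Cauchy-Schwarz inequality,
\[
v(\omega)M_R(\omega)^2\leq
e^{C\ell}\int (v|h|^2)(\omega-x)\,(1+|x|)^{-2}\dd x .
\]
Hence, with $C$ depending on $R$,
\begin{equation}\label{disc}
\sup vM_R^2+\int vM_R^2\leq e^{C\ell}\int v|h|^2 .
\end{equation}

Next, there is a $\delta\in(0,1]$ such that every $\omega$ belongs to a
closed interval $\Lambda$ of length $\delta$ on which $s\geq s(\omega)/2$.
Indeed, on each interval of monotonicity the maximum of $s$ is attained at a
finite endpoint $\omega_0$. Choose $\delta$ so that, for each of these
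intervals, $s\geq s(\omega_0)/2$ on the subinterval of length $\delta$
adjacent to $\omega_0$. This subinterval serves for its own points. For any
other $\omega$, move a distance $\delta$ from $\omega$ towards $\omega_0$.

Let $q$ be the Taylor polynomial of degree $n$ of $h$ at $\omega$. By
Cauchy's estimates, $|h-q|\leq2^{-n}M_2(\omega)$ on $\Lambda$. The
inequalities of Markov and Nikolskii for polynomials of degree at most $n$
read
\[
\sup_\Lambda|q'|\leq\frac{2n^2}{\delta}\sup_\Lambda|q|,\qquad
\sup_\Lambda|q|^2\leq\frac{(n+1)^2}{\delta}\int_\Lambda|q|^2 .
\]
Since $q$ and $q'$ agree with $h$ and $h'$ at $\omega$, they give
\[
s(\omega)\big(|h(\omega)|^2+|h'(\omega)|^2\big)\leq
Cn^6\int_{\omega-1}^{\omega+1}s|h|^2+Cn^64^{-n}v(\omega)M_2(\omega)^2 .
\]
By (\ref{disc}), both the supremum and the integral of the left side are
bounded by an expression like the right side of (\ref{b1}). On an interval
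where $s$ is monotone, $\int|h|^2|\mathrm{d}s|=|\int|h|^2\dd s|$. An
integration by parts then shows that the variation of $s|h|^2$ on that
interval is at most $2\sup s|h|^2+4\int s|h||h'|$. This proves (\ref{b1}).

(ii) An integrable log-concave tail decays at least exponentially, so
(\ref{K}) leaves only the log-convex case of (H2). Thus
$v(\omega)=s(\max(|\omega|,b))$ is a regular weight, and $s\leq Cv$. It
suffices to show that
\begin{equation}\label{hole}
\int v|h|^2\leq e^{C\ell}\int s|h|^2,
\end{equation}
for then (\ref{b2}) follows by taking $n$ to be a large multiple of $\ell$
in (\ref{b1}).

Expansion in Legendre polynomials gives a constant $D\geq1$ such that
$\sup_{[-b,b]}|q|\leq D^n\|q\|_{L^2[b,b+1]}$ for all $n\geq1$ and all
polynomials $q$ of degree at most $n$. Take $R=2D(b+1)$ and let $q$ be the
Taylor polynomial of degree $n$ of $h$ at $0$. Then
$|h-q|\leq(2D)^{-n}M_R(0)$ on $[-b,b+1]$, so
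\[
\sup_{[-b,b]}|h|\leq D^n\|h\|_{L^2[b,b+1]}+2^{1-n}M_R(0).
\]
Since $v=s$ outside $[-b,b]$, this and (\ref{disc}) yield
\[
\int v|h|^2\leq CD^{2n}\int s|h|^2+4^{-n}e^{C\ell}\int v|h|^2 .
\]
When $n$ is a large multiple of $\ell$ the last term can be absorbed in the
left side. This gives (\ref{hole}) and ends the proof.

\medskip

Inequality (\ref{b2}) will take the place of a mixing condition. For
integers $j$, let $\xi_j=(X(j+t))_{|t|\leq\ell}$ be the window of the record
centered at $j$. Let $\xi^*_j$ be independent copies of $\xi_0$, and let
$\varepsilon_j$ be independent random signs, independent of everything else.
Part (ii) below is obtained by the familiar device of splitting off an
independent Gaussian component. For symmetrization under a condition of
Dobrushin type, see \citet{dag}.

\begin{prop}\label{dec}
Suppose that $\TV(s|h|^2)\leq B\int s|h|^2$ for all $h\in\E_\ell$. Let
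$m\geq4\pi B$ be an integer and $I$ a finite set of integers that are
congruent modulo $m$.

\noindent (i) The covariance kernels $\Sigma$ of $(\xi_j)_{j\in I}$ and
$\Sigma_0$ of $(\xi^*_j)_{j\in I}$ satisfy
$\frac12\Sigma_0\leq\Sigma\leq\frac32\Sigma_0$, as quadratic forms.

\noindent (ii) For a countable class of functions $\phi$ with an integrable
envelope,
\[
\esp\sup_\phi\Big|\sum_{j\in I}\big(\phi(\xi_j)-\esp\phi(\xi_0)\big)\Big|
\leq2\,\esp\sup_\phi\Big|\sum_{j\in I}\varepsilon_j\phi(\xi_j)\Big|
+2\,\esp\sup_\phi\Big|\sum_{j\in I}\varepsilon_j\phi(\xi^*_j)\Big| .
\]
(iii) For square integrable $\phi$ with values in a separable Hilbert space,
\[
\esp\Big\|\sum_{0\leq j<L}\big(\phi(\xi_j)-\esp\phi(\xi_0)\big)\Big\|^2
\leq2mL\,\esp\|\phi(\xi_0)\|^2,\qquad L=1,2,\dots
\]
The same holds for the windows of a pair of independent processes that both
satisfy the hypothesis.
\end{prop}
\emph{Proof:} Write the elements of $I$ as $a+lm$. Take a linear combination
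$Z_l$ of values of the window $\xi_{a+lm}$, let $h_l\in\E_\ell$ be the
corresponding sum, and put $H_\theta=\sum_le^{il\theta}h_l\in\E_\ell$. Then
\[
\esp\Big(\sum_lZ_l\Big)^2=\frac1{2\pi}\int_0^{2\pi}\frac{2\pi}m
\sum_{k\in\mathbb{Z}}(s|H_\theta|^2)\Big(\frac{\theta+2\pi k}m\Big)\dd\theta ,
\]
while
\[
\sum_l\esp Z_l^2=\frac1{2\pi}\int_0^{2\pi}\Big(\int s|H_\theta|^2\Big)\dd\theta .
\]
The Riemann sum in the first formula differs from the inner integral in the
second by at most $(2\pi/m)\TV(s|H_\theta|^2)\leq\frac12\int s|H_\theta|^2$.
This proves (i), which clearly passes to independent pairs. The other two
parts use only (i).

Identify a window with its values at rational times. Let $y$, $z$ and $z'$
be independent centered Gaussian families with covariances
$\Sigma-\frac12\Sigma_0$, $\frac12\Sigma_0$ and $\frac32\Sigma_0-\Sigma$. We
may take $\xi=y+z$ and $\xi^*=y+z'$. Given $y$, the $\xi_j$ are independent.
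For each $j$ the variables $z_j$ and $z'_j$ have the same law, so
$\esp(\phi(\xi_j)|y)=\esp(\phi(\xi^*_j)|y)$. Therefore
\[
\sum_{j\in I}\big(\phi(\xi_j)-\esp\phi(\xi_0)\big)=
\sum_{j\in I}\big(\phi(\xi_j)-\esp(\phi(\xi_j)|y)\big)
+\esp\Big(\sum_{j\in I}\big(\phi(\xi^*_j)-\esp\phi(\xi_0)\big)\,\Big|\,y\Big).
\]
Apply the symmetrization inequality for independent summands
\citep[Lemma 2.3.6]{vw} to the first term, conditionally on $y$. Apply
Jensen's inequality and then the same lemma to the second. This gives (ii).
The two terms are orthogonal, and each has second moment at most
$|I|\,\esp\|\phi(\xi_0)\|^2$. Adding over the $m$ residue classes, by the
Cauchy-Schwarz inequality, gives (iii).

\begin{prop}\label{clt}
Assume (H1), (H2), (\ref{G}) and (\ref{K}). Then, for every Pollard class
$\F$, the process $\nu_L$ converges in distribution in $\ell^\infty(\F)$, as
$L\to\infty$, to a tight centered Gaussian process with covariance
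\begin{equation}\label{gam}
\Gamma(F,F')=\lim_{L\to\infty}\frac1{\lambda L}\,
\esp\big[S_L(F-PF)\,S_L(F'-PF')\big].
\end{equation}
\end{prop}
\emph{Proof:} By (\ref{rel}), it is enough to add the constant $1$ to $\F$
and to prove the convergence of $L^{-1/2}S_L$ and of its variances. The
waves that start in one unit interval make a contribution bounded in $L^2$,
by (\ref{env}) below, so $L$ may be taken to be an integer.

\emph{Step 1: waves grouped by period.} The functions
$\chi_k(t)=(1-|t-k|)^+$, $k\geq0$, add up to one on $[0,\infty)$. The sum
\[
\phi_{k,F}(\xi_j)=\sum_{\tau_i\in(j,j+1]}\chi_k(T_i)F(W_i)
\]
depends only on the window $\xi_j$ with $\ell=k+2$. Let $S_{L,k}(F)$ be the
centered sum of these variables over $0\leq j<L$, so that
$S_L=\sum_kS_{L,k}$. By (\ref{b2}), Proposition \ref{dec} applies to these
windows with $m=m_k\leq C(k+2)^6$. We claim that
\begin{equation}\label{env}
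\|\phi_{k,\bar F}(\xi_0)\|_2\leq Ce^{-ck}.
\end{equation}
Let $N'$ be the number of waves that contribute to $\phi_{k,\bar F}(\xi_0)$.
The sum of their supremum norms is at most $V_k=\int_0^{k+2}|X'|$. Hence
$\phi_{k,\bar F}(\xi_0)\leq C(N'+V_k^p)1_{\{N'>0\}}$. Every $L^q$ norm of
$V_k$ is $O(k+2)$, and $N'\leq N_1\in L^2$ by (\ref{G}).

For $k\geq3$ we have $N'\leq1$, and $N'=1$ implies that there is no
downcrossing in $(1,k-1)$. In that case $X$ has constant sign on one half of
this interval. Now the sequence $X(j)$ has a bounded spectral density,
because $s$ is bounded, integrable and eventually monotone. So
$\sum_{j=1}^nX(j)^-$ is a $C\sqrt n$-Lipschitz function of a standard
Gaussian vector, and its mean is $cn$. By Gaussian concentration, it
vanishes with probability at most $e^{-cn}$. Thus $\pr(N'>0)\leq Ce^{-ck}$,
and (\ref{env}) follows.

\emph{Step 2: entropy.} The class $\Phi_k=\{\phi_{k,F}:F\in\F\}$, with
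envelope $\phi_{k,\bar F}$, has entropy integral at most $J$. The argument
is like the one used for regeneration blocks of Markov chains \citep{bp}.
Given a finitely supported law $\tilde Q$ on windows, let
\[
Q=\int\phi_{k,\bar F}\sum_{\tau_i\in(0,1]}
\frac{\chi_k(T_i)}{\bar F(W_i)}\,\delta_{W_i}\dd\tilde Q .
\]
Then $\|\bar F\|_{2,Q}=\|\phi_{k,\bar F}\|_{2,\tilde Q}$, and the
Cauchy-Schwarz inequality gives
$\|\phi_{k,F}-\phi_{k,F'}\|_{2,\tilde Q}\leq\|F-F'\|_{2,Q}$. The total mass
of $Q$ plays no part in (\ref{ent}).

\emph{Step 3: tightness.} Consider any class with envelope $\bar\phi$ and
entropy integral at most $CJ$. For fixed windows $x_1,\dots,x_n$, let
$\|\cdot\|_n$ be the empirical $L^2$ norm and $\delta_n=\sup\|\phi\|_n$.
Dudley's entropy bound \citep[Corollary 2.2.8]{vw} and the concavity of $J$
give, for $0<\eta\leq1$,
\begin{equation}\label{dud}
\esp\sup_\phi\Big|n^{-1/2}\sum_{j\leq n}\varepsilon_j\phi(x_j)\Big|
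\leq CJ(\eta)\big(\|\bar\phi\|_n+\delta_n/\eta\big).
\end{equation}
Use this with $\eta=1$ in Proposition \ref{dec}(ii), and add over the
residue classes. By (\ref{env}),
\[
\esp\sup_{F}|L^{-1/2}S_{L,k}(F)|\leq C\sqrt{m_k}\,e^{-ck}
\leq C(k+2)^3e^{-ck}.
\]
This is summable in $k$, so it remains to show that $L^{-1/2}S_{L,k}$ is
asymptotically tight for each fixed $k$.

Put $\bar\phi=\phi_{k,\bar F}$. Let ${\cal D}_\delta$ consist of the
differences $\psi$ of two members of $\Phi_k$ with
$\|\psi(\xi_0)\|_2\leq\delta$. For each $M$, the functions
$\psi^21_{\{\bar\phi\leq M\}}$ form a bounded class with a finite entropy
integral. By Proposition \ref{dec}(ii) and Dudley's bound, they obey a
uniform law of large numbers in $L^1$ along each residue class, both for the
$\xi_j$ and for the $\xi^*_j$. Letting $M\to\infty$, we get
$\limsup_n\esp\delta_n^2\leq\delta^2$ for the class ${\cal D}_\delta$, in
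both cases. Then (\ref{dud}) and Proposition \ref{dec}(ii) give
\[
\limsup_{L\to\infty}\esp\sup_{\psi\in{\cal D}_\delta}
\Big|L^{-1/2}\sum_{0\leq j<L}\big(\psi(\xi_j)-\esp\psi(\xi_0)\big)\Big|
\leq C\sqrt{m_k}\,J(\eta)\big(\|\bar\phi(\xi_0)\|_2+\delta/\eta\big).
\]
This tends to zero when $\eta=\delta\to0$. The entropy condition also makes
$\Phi_k$ totally bounded in $L^2$. Asymptotic tightness follows
\citep[Theorems 1.5.6 and 1.5.7]{vw}.

\emph{Step 4: finite-dimensional laws.} As in \citet{cuz}, we approximate by
finitely dependent sequences. Call a real functional $F$ \emph{approximable}
if for every $\eta>0$ there is a bounded, centered, stationary and finitely
dependent sequence $U_j$, possibly on a larger probability space, such that
\[
\Big\|S_{L'}(F)-S_L(F)-\sum_{L\leq j<L'}U_j\Big\|_2\leq\eta\sqrt{L'-L}
\]
for all integers $0\leq L<L'$. In that case
$\sigma^2(F)=\lim L^{-1}\esp S_L(F)^2$ exists. Moreover, by the Central
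Limit Theorem for finitely dependent sequences, the increments of $S(F)$
over any fixed number of consecutive intervals of length $L$, divided by
$\sqrt L$, converge to independent $N(0,\sigma^2(F))$ variables. By the
Cram\'er-Wold device, it suffices to show that every Borel $F$ of polynomial
growth is approximable.

By (\ref{env}) and Proposition \ref{dec}(iii), all but finitely many values
of $k$ may be discarded. By the same inequality, the sum of the remaining
$\phi_{k,F}$ may be replaced by an $L^2$ approximation
$u(X(l_1/q),\dots,X(l_d/q))$, where $q$ and the $l_i$ are integers and $u$
is smooth with compact support.

The sequence $x_l=X(l/q)$ has a continuous spectral density, since the
periodization of $s$ converges uniformly. Hence $x=A\zeta$, where the
$\zeta_l$ are independent standard Gaussian variables and $A$ is a
convolution operator with continuous symbol. By Fej\'er's theorem there is a
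convolution $A'$ of finite range with $\|A-A'\|\leq\eta\leq1$ in the
operator norm of $\ell^2$. Put
\[
H(x)=\sum_{L\leq j<L'}u(x_{qj+l_1},\dots,x_{qj+l_d}).
\]
Each coordinate occurs in at most $d$ terms. Therefore
$|\nabla H|^2\leq C(L'-L)$ and
$\esp|\nabla H(A\zeta)-\nabla H(A'\zeta)|^2\leq C\eta^2(L'-L)$, with $C$
independent of $\eta$. The Gaussian Poincar\'e inequality gives
\[
\var\big(H(A\zeta)-H(A'\zeta)\big)\leq
\esp\big|A^*\nabla H(A\zeta)-A'^*\nabla H(A'\zeta)\big|^2
\leq C\eta^2(L'-L).
\]
The summands of $H(A'\zeta)$ are finitely dependent. So $F$ is approximable,
and Proposition \ref{clt} is proved.

\medskip

For later use, note that this proof needs only (\ref{G}), (\ref{b2}) and the
fact that $s$ is continuous and eventually nonincreasing. Under the same
conditions, (\ref{env}) and Proposition \ref{dec}(iii) show that
\begin{equation}\label{hil}
\esp\|S_L(F)\|^2\leq CL,\qquad L\geq1,
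\end{equation}
for every Borel $F$ of polynomial growth with values in a separable Hilbert
space.

\section{Necessity of the spectral conditions}\label{sec4}

It is classical that fast decay of the spectrum allows a process to be
predicted from a short segment \citep{lm,dm}. Here the segment has a random
length, which registration erases, so we use a pathwise form of that fact.
The category argument in part (ii) is of the kind introduced in ergodic
theory by \citet{djr}.

\begin{prop}\label{krein}
Suppose that $s$ is eventually nonincreasing and that (\ref{K}) fails.

\noindent (i) One registered wave determines the whole sea: there is a Borel
map $\Psi$ such that, almost surely, $\Psi(W_i)=X(\tau_i+\cdot)$ for all
$i$.

\noindent (ii) For any positive numbers $a_L\to0$ there is a Borel set
$A\subset C[0,1]$ such that $(P_L(A)-P(A))/a_L$ is not bounded in
probability.
\end{prop}
\emph{Proof:} (i) For large $u$, let $\Theta(u)=\min\{u,-\log s(u)\}$. This
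function is nondecreasing, and $\int^\infty u^{-2}\Theta(u)\dd u=\infty$.
The divergence is clear if $\Theta=-\log s$ eventually. Otherwise the
integral over $[u,\infty)$ is at least $1$ for arbitrarily large $u$. Also
$e^{-\Theta(u)}\leq Cu^{-3}$, because $s$ is eventually monotone and has a
finite second moment.

Let $\Q$ be the set of continuous functions $x$ with the following property.
For every $\gamma(t)=\exp(-(t-a)^2/d)$, with $a$ real and $d>0$, both
$x\gamma$ and its Fourier transform are integrable, and there is a $c>0$
such that
\[
\int_{|\omega|>u}|\widehat{x\gamma}(\omega)|\dd\omega\leq e^{-c\Theta(cu)}
\quad\mbox{for all large }u .
\]
This is a linear space, invariant under affine changes of time. The theorem
of Levinson and Beurling \citep[Ch.~VII]{koo} states that a finite complex
measure $\mu$ with $\int_1^\infty u^{-2}\log|\mu|([u,\infty))\dd u=-\infty$
is zero if its Fourier transform vanishes on an interval. Hence a member of
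$\Q$ that vanishes on an interval vanishes everywhere.

It is enough to check the defining property for $\gamma_k(t)=e^{-t^2/k}$,
$k=1,2,\dots$ Indeed, any $\gamma$ is the product of some $\gamma_k$ and
another Gaussian function, and convolution with the transform of the latter
preserves the bound, with a smaller $c$. In particular $\Q$ is a Borel set.
For large $u$,
\[
\esp|\widehat{X\gamma_k}(\pm u)|^2
=\int|\hat\gamma_k(u-\omega)|^2s(\omega)\dd\omega
\leq C\big(s(u/2)+e^{-ku^2/8}\big)\leq Ce^{-\Theta(u/2)} .
\]
So $|\widehat{X\gamma_k}(\pm u)|\,e^{\Theta(u/2)/12}$ has expectation
$O(u^{-5/4})$, and is almost surely integrable at infinity. Thus $X$ and all
its translates belong to $\Q$, almost surely.

Consider the paths in $\Q$ whose zeros are isolated changes of sign, which
have a downcrossing at $0$, and for which $N_L/L\to\lambda$. They form a
Borel set that almost surely contains every $X(\tau_i+\cdot)$. Suppose that
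two of them, $x$ and $\tilde x$, with first periods $T$ and $\tilde T$, have
the same first registered wave. Then $x(T\cdot)-\tilde x(\tilde T\cdot)$
belongs to $\Q$ and vanishes on $[0,1]$, hence everywhere. Counting
downcrossings gives $\lambda T=\lambda\tilde T$, so $x=\tilde x$. An
injective Borel map between standard Borel spaces has a Borel inverse, and
this is $\Psi$.

(ii) By (i), $W_{i+1}=\vartheta W_i$ for an invertible transformation
$\vartheta$ that preserves $P$. It is aperiodic, since the paths of $X$ are
almost surely not periodic. The Borel sets, modulo null sets, form a
complete metric space for the distance $P(A\triangle A')$. The map
$A\mapsto P_L(A)$ is continuous in probability, so the sets
\[
{\cal A}_K=\big\{A:\ \pr(|P_L(A)-P(A)|>Ka_L)\leq1/4
\mbox{ for all }L\geq K\big\},\qquad K=1,2,\dots,
\]
are closed. If (ii) were false they would cover the space. By Baire's
theorem, one of them would contain a closed ball, with center $A_0$ and
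radius $\eps$, say. Since $1_B=1_{A_0\cup B}-1_{A_0\setminus B}$, it would
follow that
\begin{equation}\label{baire}
\pr(|P_L(B)-P(B)|>2Ka_L)\leq1/2
\quad\mbox{if }P(B)\leq\eps\mbox{ and }L\geq K .
\end{equation}
The law of $W_1$ is absolutely continuous with respect to $P$. After
reducing $\eps$, we may therefore assume that $P(B)\leq\eps$ implies
$\pr(W_1\in B)\leq1/8$. Fix $L\geq K$ with $2Ka_L<\eps/2$ and
$\pr(N_L=0)\leq1/8$.

Take a Rokhlin tower for $\vartheta$ of height $n$ and measure at least
$3/4$, and let $B$ be the union of its lowest $\lfloor\eps n\rfloor$ levels.
For large $n$ we have $\eps/2\leq P(B)\leq\eps$. The probability that
$1_B(W_i)\neq1_B(W_{i+1})$ for some $1\leq i\leq N_L$ is at most
$\lambda L\,P(B\triangle\vartheta^{-1}B)\leq2\lambda L/n\leq1/8$. Hence
$P_L(B)=0$ with probability at least $5/8$, which contradicts (\ref{baire}).

\medskip

When (\ref{G}) fails the number of waves has infinite variance. That alone
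does not exclude convergence in distribution, so a further argument is
needed.

\begin{prop}\label{geman}
Assume (H1), (H2) and (\ref{K}), and suppose that (\ref{G}) fails. Let
$A=\{w:\|w\|_\infty>a\}$, where $a>0$ and $P(A)>0$. Then $\nu_L(1_A)$ is not
bounded in probability.
\end{prop}
\emph{Proof:} In the notation of Step 1 above,
$\phi_{k,1_A}(\xi_0)\leq a^{-1}V_k1_{\{N'>0\}}$. This has $L^2$ norm at most
$Ce^{-ck}$ without any use of (\ref{G}). So $S_L(1_A)/\sqrt L$ is bounded in
$L^2$, by Proposition \ref{dec}(iii). Suppose that $\nu_L(1_A)$ is bounded
in probability. By (\ref{rel}), so is $(N_L-\lambda L)/\sqrt L$. The same
then holds for $(Z-\esp Z)/\sqrt L$, where $Z=\sum_{0\leq j<L}Z_j$ and $Z_j$
is the number of zeros in $(j,j+1]$.

Put $Y_j=\min(Z_j,K)$, $Y=\sum_{0\leq j<L}Y_j$ and $V=\esp Y_0^2$. As
$K\to\infty$, we have $V/K^2\to0$ and, by Geman's theorem, $V\to\infty$. Let
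$B$ and $m$ be the constants of Proposition \ref{dec} for $\ell=1$.

If $h_0,h_1\in\E_1$ have norm one in $L^2(s)$, polarization gives
$\TV(sh_1\bar h_0)\leq2B$. Hence $|\int e^{ij\omega}sh_1\bar h_0|\leq2B/|j|$,
which bounds the correlation between linear functionals of $\xi_0$ and
$\xi_j$. The variables $Y_j$ are even functions of $X$, so their expansions
contain only Wiener chaoses of even order. It follows that
$|\cov(Y_0,Y_j)|\leq(2B/j)^2V$. Also $\cov(Y_0,Y_j)\geq-(\esp Z_0)^2$, by
positivity. Since $V\to\infty$, these two bounds give
\begin{equation}\label{low}
\var\,Y\geq(1-o(1))LV\quad\mbox{as }K\to\infty,\mbox{ uniformly in }L .
\end{equation}

By Proposition \ref{dec}(i), the covariance of $(\xi_j)_{0\leq j<L}$ is at
most $p=3m/2$ times its block diagonal part. Theorem 1 of \citet{cdp} states
that in this situation $\esp\prod f_j(\xi_j)\leq\prod\|f_j(\xi_j)\|_p$ for
nonnegative $f_j$. It is proved there for Gaussian vectors, and passes to
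bounded functions of the windows by martingale approximation. Let
$U=(Y-\esp Y)/\sqrt{LV}$. Using $e^x\leq1+x+x^2$ for $x\leq1$, we get
\begin{equation}\label{mgf}
\esp e^{uU}\leq e^{pu^2}\quad\mbox{for all real }u\leq\sqrt{LV}/(pK).
\end{equation}

Fix $\eps\in(0,1/2)$, take $L=\lfloor\eps K^2/V\rfloor$ and let
$K\to\infty$. By (\ref{mgf}), $U^2$ is uniformly integrable. Along a
subsequence, $U$ converges in law to a variable $U_\infty$. By (\ref{low})
and (\ref{mgf}),
\[
\esp U_\infty=0,\qquad\esp U_\infty^2\geq1,\qquad\esp e^{-U_\infty}\leq e^p .
\]
On the other hand, $Y\leq Z$ and $\pr(Y\neq Z)\leq LV/K^2\leq\eps$, while
$(Z-\esp Z)/\sqrt{LV}\to0$ in probability. The nonnegative numbers
$(\esp Z-\esp Y)/\sqrt{LV}$ are therefore bounded along the subsequence. If
$d\geq0$ is one of their limit points, then $U_\infty\leq d$ and
$\pr(U_\infty=d)\geq1-\eps$. In particular $\pr(U_\infty<0)\leq\eps$. The
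Cauchy-Schwarz inequality and the exponential bound give
$\esp(U_\infty^-)^2\leq C\sqrt\eps$, with $C$ depending only on $p$.
Moreover $d/2\leq\esp U_\infty^+=\esp U_\infty^-$. Hence
\[
1\leq\esp U_\infty^2\leq d^2+\esp(U_\infty^-)^2\leq5C\sqrt\eps,
\]
which is false for small $\eps$.

\medskip

The last three propositions give the main result.

\begin{prop}\label{main}
Under (H1) and (H2), the following statements are equivalent.

\noindent (i) Conditions (\ref{G}) and (\ref{K}) hold.

\noindent (ii) For every Pollard class $\F$, $\nu_L$ converges in
distribution in $\ell^\infty(\F)$ to a tight Gaussian process.

\noindent (iii) For every Borel set $A\subset C[0,1]$, $\nu_L(1_A)$ is
bounded in probability as $L\to\infty$.
\end{prop}
\emph{Proof:} Proposition \ref{clt} shows that (i) implies (ii), and (ii)
clearly implies (iii). If (\ref{K}) fails, (iii) is contradicted by
Proposition \ref{krein} with $a_L=L^{-1/2}$. If (\ref{K}) holds and
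(\ref{G}) fails, it is contradicted by Proposition \ref{geman}.

\section{Examples and applications}\label{sec5}

\subsection{Parametric spectra}\label{sec5-1}

The Pierson-Moskowitz, JONSWAP and Torsethaugen spectra are sums of one or
two terms of the form
\[
c_1\,\omega^{-a}\exp(-c_2\,\omega^{-4})\,
\gamma^{\exp(-(\omega-\omega_p)^2/2\sigma^2)},\qquad\omega>0,
\]
where $a>3$ and $\sigma$ may take different values on the two sides of
$\omega_p$. Each term is increasing near $0$, decreasing and log-convex near
infinity, and piecewise analytic in between. Sums of log-convex functions
are log-convex. So (H1), (H2), (\ref{G}) and (\ref{K}) all hold, and
Pollard's theorem is valid for these seas.

Their waves are nevertheless not strongly mixing. Krein's integral diverges
at the origin, so the past of $X$ determines its future. The paths are
$C^1$, and matching slopes at a downcrossing gives
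\[
T_{i+1}/T_i=W_{i+1}'(0)/W_i'(1).
\]
Since the periods average to $1/\lambda$, the registered waves $W_i$,
$i\leq0$, determine their own periods. They thus determine $X(\tau_1+t)$ for
$t\leq0$, and hence all later waves.

Both boundaries in Proposition \ref{main} can be crossed within simple
families satisfying (H1). If the tail of $s$ is
$\omega^{-3}(\log\omega)^{-a}$, with $a>1$, Pollard's theorem holds exactly
when $a>2$. If the tail is $\exp(-\omega(\log\omega)^{-a})$, it holds
exactly when $a>1$. By Proposition \ref{krein}, it fails for $r(t)=e^{-t^2}$
and for every band-limited spectral density. These failures concern the
continuous record, and nothing is claimed here about discretely sampled
data.

\subsection{Lipschitz functionals of very smooth seas}\label{sec5-2}

The sets produced by Proposition \ref{krein} depend on arbitrarily fine
details of a wave. Functionals that are Lipschitz for the supremum norm,
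such as dot products, still obey the Central Limit Theorem. No attempt is
made to optimize the exponent in the next statement.

\begin{prop}\label{lip}
Assume (H1) and $s(\omega)=O(\omega^{-22})$. Then (\ref{hil}) holds for
every Lipschitz map $F$ from $C[0,1]$ to a separable Hilbert space. Every
real Lipschitz $F$ is approximable, and $\nu_L(F)$ converges in distribution
to $N(0,\Gamma(F,F))$.
\end{prop}
\emph{Proof:} The idea is to add a small rough noise. Let
$v(\omega)=\max(1,|\omega|)^{-22}$. Let $Y_1,Y_2,\dots$ be centered
stationary Gaussian processes with spectral density $v$, independent of each
other and of $X$. The process $X_n=X+\sum_{l\geq n}2^{-l}Y_l$ has spectral
density $s_n=s+\frac43\,4^{-n}v$. Apply (\ref{b1}) to $s$, with degree
$\lceil C\ell\rceil+2n$, and apply (\ref{b2}) to $v$. This gives
\begin{equation}\label{b3}
\TV(s_n|h|^2)\leq C(\ell+n)^6\int s_n|h|^2,\qquad h\in\E_\ell .
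\end{equation}
By the remark after Proposition \ref{clt}, the conclusions hold for each
$X_n$.

Write $\phi_k$ and $\phi_k^{(n)}$ for the variable $\phi_{k,F}(\xi_0)$
computed from $X$ and from $X_n$. We claim that
\begin{equation}\label{stab}
\|\phi^{(n)}_k-\phi_k\|_2\leq Ce^{-c(k+n)} .
\end{equation}
For a process with $C^9$ paths, the fourth moment of the number of zeros in
$[0,1]$ is bounded in terms of a bound on the marginal densities and the
expected supremum of the ninth derivative \citep[Theorem 3.6]{aw}. These
quantities are bounded uniformly in $n$, because $s\leq s_n\leq Cv$. For the
same reason the estimates of Step 1 in Proposition \ref{clt} are uniform in
$n$. Thus $\phi_k$ and $\phi^{(n)}_k$ have $L^4$ norms at most $Ce^{-ck}$.

Let $\eta=2^{-n/8}$, with $n$ large. Consider the event on which, over
$[-k-3,k+3]$,
\[
\|X\|_{C^2}\leq\eta^{-1/2},\qquad |X|+|X'|\geq\eta,\qquad
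\|X_n-X\|_{C^1}\leq\eta^4,
\]
and also $|X(0)|,|X(1)|\geq\eta$. Its complement has probability at most
$C(k+2)\eta^{1/2}$. For the two norms this is Markov's inequality. If the
first condition holds and the second fails, then $|X|+|X'|\leq3\eta$ at some
point of a grid of mesh $\eta^{3/2}$, and at each grid point this has
probability at most $C\eta^2$.

On this event, $|X'|\geq\eta/2$ within distance $\eta^{3/2}/4$ of any point
where $|X|\leq\eta^4$. So the zeros of $X$ and $X_n$ that delimit the
relevant waves correspond one to one. Corresponding zeros have the same
direction, are at most $2\eta^3$ apart, and lie on the same side of $0$ and
of $1$. Corresponding periods differ by at most $4\eta^3$, and registered
waves by at most $\eta^4+2\eta^{5/2}$. Since $F$ and $\chi_k$ are Lipschitz,
$\|\phi^{(n)}_k-\phi_k\|\leq CN_1\eta^2$ on the event. Using the $L^4$
bounds on the complement, we get
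$\|\phi^{(n)}_k-\phi_k\|_2\leq C\eta^{1/8}$. The geometric mean of this
bound and $Ce^{-ck}$ is (\ref{stab}).

Let $S^{(n)}_L$ be the centered sum for $X_n$. Both $X_{n+1}$ and
$X_n=X_{n+1}+2^{-n}Y_n$ are functions of the independent pair
$(X_{n+1},Y_n)$. By Proposition \ref{dec}(iii), (\ref{b3}) and (\ref{stab}),
for integer $L$,
\[
\|S^{(n)}_L(F)-S^{(n+1)}_L(F)\|_2\leq
C\sqrt L\sum_{k\geq0}(k+n+2)^3e^{-c(k+n)}\leq Ce^{-cn}\sqrt L .
\]
For fixed $L$, $S^{(n)}_L(F)\to S_L(F)$ in $L^2$, by (\ref{stab}). Hence
$\|S^{(n)}_L(F)-S_L(F)\|_2\leq Ce^{-cn}\sqrt L$, and by stationarity the
same holds for increments. The conclusions therefore pass from $X_n$ to $X$.

\subsection{The two-sample statistic}\label{sec5-3}

Take two independent records of $X$, of lengths $L$ and $L'$, containing $n$
and $n'$ waves. Let $\tilde g_1,\dots,\tilde g_k$ be directions in
$L^2[0,1]$, possibly estimated from the data, and put
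$\tilde G(w)=(\langle w,\tilde g_j\rangle)_{j\leq k}$. Let $\Delta$ be the
difference of the two sample means of $\tilde G$, and $\hat C$ its pooled
sample covariance matrix. The statistic of \citet{boq} can be written as
\[
Q_n=\frac{nn'}{n+n'}\,\Delta^t\hat C^{-1}\Delta .
\]
To allow for dependence, we also consider the usual batch means estimator.
For an integer $\beta$, let
\[
\hat\Gamma=\frac1n\sum_{1\leq l\leq L/\beta}D_lD_l^t,\qquad
D_l=\sum_{\tau_i\in((l-1)\beta,\,l\beta]}\big(\tilde G(W_i)-P_L\tilde G\big).
\]

\begin{prop}\label{qn}
Assume the hypotheses of Proposition \ref{clt} or those of Proposition
\ref{lip}. Suppose that $L,L'\to\infty$ and that each $\tilde g_j$ converges
in probability, in $L^2[0,1]$, to a fixed $g_j$. Let
$G(w)=(\langle w,g_j\rangle)_{j\leq k}$. Suppose that its covariance matrix
$C_0$ under $P$ is nonsingular, and let $\Gamma$ be its matrix (\ref{gam}).
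Then
\[
Q_n\stackrel{d}{\longrightarrow}\sum_{j=1}^k\kappa_j\zeta_j^2,
\]
where the $\kappa_j$ are the eigenvalues of $C_0^{-1}\Gamma$ and the
$\zeta_j$ are independent standard Gaussian variables. If $\Gamma$ is
nonsingular, $\beta\to\infty$ and $\beta/L\to0$, the statistic obtained by
replacing $\hat C$ with $\hat\Gamma$ converges in distribution to
$\chi^2_k$.
\end{prop}
\emph{Proof:} Let $\mu$ be the mean wave under $P$ and $\bar W$ the sample
mean of the first record. By (\ref{hil}), applied to $F(w)=w-\mu$, we have
$\sqrt n\,\|\bar W-\mu\|_{L^2}=O_P(1)$, and likewise for the second record.
So $\tilde G$ may be replaced by $G$ in $\sqrt{nn'/(n+n')}\,\Delta$. This
vector then equals
\[
\sqrt{\frac{n'}{n+n'}}\;\nu_L(G)-\sqrt{\frac{n}{n+n'}}\;\nu'_{L'}(G),
\]
where $\nu'$ refers to the second record. It converges to $N(0,\Gamma)$
along every subsequence on which $L/(L+L')$ converges, and hence along the
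whole sequence. By the ergodic theorem, $\hat C\to C_0$ in probability. The
first assertion follows.

For the second, let $R_l$ be the sum of $W_i-\mu$ over the $l$-th batch, and
$n_l$ the number of waves in that batch. Then $\esp\|R_l\|^2\leq C\beta$ and
$L^{-1}\sum_ln_l^2\|\bar W-\mu\|^2=O_P(\beta/L)$. So $D_l$ may be replaced
by $G(R_l)$ in $\hat\Gamma$. Fix $g$ in the span of the $g_j$ and let
$F(w)=\langle w-\mu,g\rangle$, which is approximable. The variables
$\beta^{-1}\langle R_l,g\rangle^2$ are stationary in $l$ and uniformly
integrable. Any $K$ consecutive ones converge in law to independent copies
of $\sigma^2(F)\zeta_1^2$. Grouping them in runs of length $K$, and letting
$K\to\infty$ after $L$, we see that their average tends to $\sigma^2(F)$ in
$L^1$. Since $n/L\to\lambda$, polarization gives $\hat\Gamma\to\Gamma$ in
probability, which ends the proof.

\medskip

No entropy condition on the directions and no bound on the norm of the waves
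is needed in Proposition \ref{qn}. The chi-square limit found for
independent curves remains correct for consecutive waves exactly when
$\Gamma=C_0$. The weights $\kappa_j$ have not been evaluated here for
particular spectra; the corrected statistic does not require them.

\end{document}
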